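\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\all}{\mathrm{all}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Large Deviations for Sparse Networks\\ with Core-Periphery Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naik, Caron and Rousseau proved almost sure bounds on the number of edges in each region of their core-periphery model, in terms of the number of nodes. Under the same assumptions, we find the exact logarithmic probability that each of these ratios deviates from its limit, in either direction. For a graph with size parameter $\alpha$, excess density has speed $\alpha$. Excess sparsity outside the core has speed $\sqrt\alpha$ and is caused by one core node. Excess density between core and periphery is an exception: its speed drops below $\alpha$ when the sparsity parameter exceeds $(\sqrt{17}-1)/4$. We also find the speed of every deviation of the sparsity exponent, and of the event that the graph is dense.
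\end{abstract}

\section{Introduction}

Many networks consist of a small, tightly connected core and a large, loosely connected periphery. Naik, Caron and Rousseau \cite{NCR} model such networks using exchangeable random measures \cite{CF,TMC}. Their graphs grow with a size parameter $\alpha$, and a parameter $\sigma\in(0,1)$ controls the sparsity. Their main result \cite[Theorems 3.2 and 3.3]{NCR} says that almost surely the core is dense, while the numbers of edges and nodes of the whole graph satisfy $N^{(e)}_\alpha=O(N_\alpha^{2/(1+\sigma)})$. Similar upper bounds hold in the periphery and between the two regions.

The model is a graphex process \cite{VR,BCCH}. For regularly varying graphex processes, Caron, Panero and Rousseau \cite{CPR} obtained almost sure equivalents and central limit theorems for the numbers of nodes and edges. These results describe the typical graph. They do not determine how likely it is that a graph of size $\alpha$ violates the bounds of \cite{NCR}, or what such a graph looks like.

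We answer these questions for all the parameter values covered by the rates in \cite{NCR}, with any number of communities. Firstly, we find the speed and the rate at which each upper bound fails, for every constant larger than the optimal one. For the edges between core and periphery there is a phase transition in $\sigma$, which does not appear in the almost sure rates. Secondly, we do the same for the matching lower bounds, which are much more likely to fail. Finally, we find the speed at which the exponent $2/(1+\sigma)$ itself fails. The rates of \cite{NCR} follow by the Borel--Cantelli lemma. We know of no earlier results of this type for the model.

Section \ref{sec:model} recalls the model and defines the ratios that we study. Section \ref{sec:results} states the results, and Section \ref{sec:disc} relates them to work on other random graphs. The proofs are in Appendix \ref{app}.

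\paragraph{Notations.} Limits are taken as $\alpha\to\infty$. We write $|v|$ for the $\ell^1$ norm, and inequalities between vectors are coordinatewise. The positive constants $c,C$ do not depend on $\alpha$ and may change from line to line. An event has speed $u_\alpha$ and rate $I$ if its probability is $\exp\{-(I+o(1))u_\alpha\}$.

\section{The Core-Periphery Model}\label{sec:model}

\subsection{A model with a core and overlapping communities}

Fix $K\ge2$, $\sigma\in(0,1)$, $\tau>0$ and $a,b\in(0,\infty)^d$, where $d=K-1$. Let $\beta$ have law $F=\bigotimes_{k}\mathrm{Gamma}(a_k,b_k)$, with shapes $a_k$ and rates $b_k$, and let
\[
\rho_0(dw_0)=\Gamma(1-\sigma)^{-1}w_0^{-1-\sigma}e^{-\tau w_0}\,dw_0 .
\]
A weight is a pair $w=(w_1,v)$ of a core parameter and a vector of sociabilities. The space of weights $S$ is the topological disjoint union of $S_c=(0,\infty)\times(0,\infty)^d$ and $S_p=\{0\}\times(0,\infty)^d$. Put $\rho=\rho_c+\rho_p$, where
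\begin{itemize}
\item $\rho_c$ is the image of $(1-e^{-w_0})\rho_0(dw_0)F(d\beta)$ under $(w_0,\beta)\mapsto(w_0,w_0\beta)$;
\item $\rho_p$ is the image of $e^{-w_0}\rho_0(dw_0)F(d\beta)$ under $(w_0,\beta)\mapsto(0,w_0\beta)$.
\end{itemize}
Let $(w_i,\theta_i)$ be a Poisson process on $S\times\R_+$ with mean measure $\rho(dw)d\theta$. Given the points, distinct $i,j$ are joined independently with probability
\[
p(w_i,w_j)=1-e^{-2\ip{w_i}{w_j}},
\]
and $i$ has a loop with probability $1-e^{-\ip{w_i}{w_i}}$. The graph of size $\alpha$ is induced by the points with $\theta_i\le\alpha$. Its nodes are the non-isolated points. A point is in the core if $w_i\in S_c$ and in the periphery otherwise. This is the model of \cite[Theorem 3.2]{NCR} when $K=2$, and of the second part of \cite[Theorem 3.3]{NCR} in general.

\subsection{Definitions}

Let $N_\alpha=N_{\alpha,c}+N_{\alpha,p}$ be the number of nodes, and $N^{(e)}_\alpha=N^{(e)}_{\alpha,cc}+N^{(e)}_{\alpha,cp}+N^{(e)}_{\alpha,pp}$ the number of edges, split by region.

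\begin{definition}[Sparsity ratios]
With the convention $0/0=0$, set
\begin{gather*}
R^{\all}_\alpha=\frac{N^{(e)}_\alpha}{N_\alpha^{q_{\all}}},\qquad
R^{pp}_\alpha=\frac{N^{(e)}_{\alpha,pp}}{N_{\alpha,p}^{q_{pp}}},\qquad
R^{cp}_\alpha=\frac{N^{(e)}_{\alpha,cp}}{(N_{\alpha,c}N_{\alpha,p})^{q_{cp}}},\\
R^{\size}_\alpha=\frac{N_{\alpha,c}}{N_\alpha^{q_{\size}}},\qquad
R^{cc}_\alpha=\frac{N^{(e)}_{\alpha,cc}}{N_{\alpha,c}^2},
\end{gather*}
where $q_{\all}=q_{pp}=\frac2{1+\sigma}$, $q_{cp}=\frac2{2+\sigma}$ and $q_{\size}=\frac1{1+\sigma}$.
\end{definition}

The result of \cite{NCR}, with its corollary on the size of the core, is that almost surely the first four ratios are $O(1)$ and the last is $\Theta(1)$.

Two functions on $\R_+^d$ will appear in the rates:
\[
\Psi(t)=\sigma^{-1}\E\big[(2\ip t\beta)^\sigma\big],\qquad \chi(t)=2\sqrt{\tau\ip bt}.
\]
Roughly, points with total sociability $t$ have $\alpha\Psi(t)$ neighbours in the periphery, and a point with large sociability $t$ appears with probability $e^{-\chi(t)}$.

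Let $g=1$ on $S_c$ and $g=\min(1,|v|)$ on $S_p$. Let $\mathcal M$ be the set of measures $\nu$ on $S$ with $\int g\,d\nu<\infty$. For $\nu\in\mathcal M$ define $n(\nu)=\nu(S_c)$, $m(\nu)=\int v\,d\nu$,
\[
e_{cc}(\nu)=\frac12\iint_{S_c^2}p\,d\nu\,d\nu,\qquad
e_{cp}(\nu)=\iint_{S_c\times S_p}p\,d\nu\,d\nu,\qquad
e_{pp}(\nu)=\frac12\iint_{S_p^2}p\,d\nu\,d\nu,
\]
and $e=e_{cc}+e_{cp}+e_{pp}$.

\begin{definition}[Limiting ratios and entropy]
On $\mathcal M$ set
\[
R_{\all}=\frac{e}{\Psi(m)^{q_{\all}}},\quad
R_{pp}=\frac{e_{pp}}{\Psi(m)^{q_{pp}}},\quad
R_{cp}=\frac{e_{cp}}{(n\Psi(m))^{q_{cp}}},\quad
R_{\size}=\frac{n}{\Psi(m)^{q_{\size}}},\quad
R_{cc}=\frac{e_{cc}}{n^2}.
\]
Each is defined only where its denominator is finite and positive. Let $r_j=R_j(\rho)$. Let $H(\nu)=\int(f\log f-f+1)\,d\rho$ if $\nu=f\rho$, and $H(\nu)=\infty$ if $\nu$ has no density with respect to $\rho$.
\end{definition}

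We write $\lambda=n(\rho)=((\tau+1)^\sigma-\tau^\sigma)/\sigma$ and $\bar m=m(\rho)=\tau^{\sigma-1}(a_k/b_k)_k$. All the $r_j$ lie in $(0,\infty)$, and $r_{cc}<1/2$.

\section{Large Deviation Properties}\label{sec:results}

We start with the upper bounds of \cite{NCR} and with the density of the core. Let
\[
\sigma_*=\frac{\sqrt{17}-1}{4}\approx0.781
\]
be the positive root of $2\sigma^2+\sigma=2$.

\begin{theorem}\label{thm:upper}
Let $j\in\{\all,pp,\size\}$, or let $j=cp$ and $\sigma<\sigma_*$. For every $x>r_j$,
\begin{equation}\label{eq:upper}
\lim\frac1\alpha\log\Pr(R^j_\alpha\ge x)=-I_j(x),\qquad I_j(x)=\inf\{H(\nu):R_j(\nu)\ge x\},
\end{equation}
and $0<I_j(x)<\infty$. The same holds for $j=cc$ and $r_{cc}<x<1/2$. For $j=cc$ and $0<x<r_{cc}$, it holds with both inequalities in \eqref{eq:upper} reversed.
\end{theorem}

In Theorem \ref{thm:upper}, the rate is the cost of changing the whole distribution of the weights. When $\sigma$ is large, a single hub is a cheaper way to increase $R^{cp}_\alpha$. Put
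\[
\gamma=\frac{2-\sigma}{2\sigma^2},\qquad \Lambda=\max_{\chi(h)=1}\Psi(h),\qquad A(x)=\big(x^{2+\sigma}\Lambda^{-\sigma}\big)^{1/(2\sigma^2)}.
\]
Then $\gamma=1$ at $\sigma=\sigma_*$, and $1/2<\gamma<1$ for $\sigma>\sigma_*$.

\begin{theorem}\label{thm:cp}
Let $x>r_{cp}$. If $\sigma>\sigma_*$, then
\[
\lim\alpha^{-\gamma}\log\Pr(R^{cp}_\alpha\ge x)=-A(x)\lambda^{1/\sigma^2}.
\]
If $\sigma=\sigma_*$, then, with $I_{cp}$ as in \eqref{eq:upper},
\[
\lim\frac1\alpha\log\Pr(R^{cp}_\alpha\ge x)
=-\min\Big\{I_{cp}(x),\ \min_{y>0}\Big[A(x)y^{1/\sigma^2}+y\log\frac y\lambda-y+\lambda\Big]\Big\}<0 .
\]
\end{theorem}

For $\sigma>\sigma_*$ the rate does not tend to zero as $x\downarrow r_{cp}$. A hub of moderate size lowers the ratio, because it brings in many new periphery nodes. The ratio returns to $r_{cp}$ only when the sociability of the hub is of order $\alpha^{2\gamma}$.

We now turn to graphs that are sparser than expected.

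\begin{theorem}\label{thm:lower}
Let $j\in\{\all,pp,cp,\size\}$ and $0<x<r_j$. Then
\[
\lim\frac1{\sqrt\alpha}\log\Pr(R^j_\alpha\le x)=-J_j(x),
\]
where
\[
J_j(x)=\min\big\{\chi(h):h\in\R_+^d,\ \Psi(\bar m+h)\ge(r_j/x)^{1/q_j}\Psi(\bar m)\big\}\in(0,\infty).
\]
Conditionally on $R^j_\alpha\le x$, the largest and second largest values of $\chi(v_i)/\sqrt\alpha$ over $\theta_i\le\alpha$ converge in probability to $J_j(x)$ and $0$. With conditional probability tending to one, the largest value belongs to a core point.
\end{theorem}

When $K=2$, the constants have closed forms:
\[
J_j(x)=2\sqrt{a\tau^\sigma\big((r_j/x)^{1/(\sigma q_j)}-1\big)},\qquad
\Lambda=\frac{\Gamma(a+\sigma)}{\sigma\Gamma(a)(2\tau b^2)^\sigma}.
\]

The three theorems contain the rates of \cite{NCR}, with exact constants. Almost sure limits of this kind go back to \cite{CPR}, and we state them to make the implication explicit.

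\begin{corollary}\label{cor}
For each of the five ratios, $R^j_\alpha\to r_j$ almost surely.
\end{corollary}

Finally, we consider graphs that look as if $\sigma$ had another value $s$. Define
\[
\kappa(s)=\begin{cases}
\dfrac{2}{2+s-\sigma}&0\le s<\sigma,\\[2ex]
\dfrac{s}{2\sigma}&\sigma<s\le2\sigma,\ s<1,\\[2ex]
\dfrac{1+s-\sigma}{2\sigma^2+(1+s)(1-\sigma)}&2\sigma<s<1.
\end{cases}
\]

\begin{theorem}\label{thm:exp}
We have
\begin{align*}
\Pr\big(N^{(e)}_\alpha>N_\alpha^{2/(1+s)}\big)&=\exp\big(-\alpha^{\kappa(s)+o(1)}\big)&&\text{for }0<s<\sigma,\\
\Pr\big(N^{(e)}_\alpha<N_\alpha^{2/(1+s)}\big)&=\exp\big(-\alpha^{\kappa(s)+o(1)}\big)&&\text{for }\sigma<s<1,\\
\Pr\big(N^{(e)}_\alpha>\delta N_\alpha^2\big)&=\exp\big(-\alpha^{2/(2-\sigma)+o(1)}\big)&&\text{for }0<\delta<1/2.
\end{align*}
\end{theorem}

The first two lines describe the errors of the estimator $2\log N_\alpha/\log N_\alpha^{(e)}-1$ of $\sigma$, proposed in the first version of \cite{CPR}. Underestimating $\sigma$ by a fixed amount is superexponentially unlikely in $\alpha$. Overestimating it by a small fixed amount has speed close to $\sqrt\alpha$.

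\section{Discussion}\label{sec:disc}

Both mechanisms behind our results are known from other models. Greb\'ik and Pikhurko \cite{GP} study large deviations for dense graphs sampled from a graphon, where deviations at linear speed come from reweighting the node types. Theorem \ref{thm:upper} is of this kind, and the case $j=cc$ is close to their setting. Stegehuis and Zwart \cite{SZ1,SZ2} show that hubs drive the upper tails of edge and triangle counts in scale-free graphs. For triangles they find a transition between one hub and many hubs. See \cite{MSZ} for other subgraphs. The speed $\sqrt\alpha$, and the truncation that we use to obtain it, come from Nagaev's work on sums with stretched exponential tails \cite{Nag}.

In those graph models the number of nodes is fixed. Here it is random, and a hub increases the numbers of nodes and edges together. Moreover the sociabilities have no exponential moment, so their sum can be made much larger than $\alpha$ at a cost $o(\alpha)$. The normalised counts are therefore not exponentially tight, and Theorem \ref{thm:upper} does not follow from the contraction principle. We control the ratios directly on configurations where $|m|$ is large. At a cost $O(\alpha)$, the normalised number of edges grows at most like $|m|^{(2\sigma-1)_+}$, while the denominator of $R^{cp}_\alpha$ grows like $|m|^{2\sigma/(2+\sigma)}$. The two exponents cross at $\sigma_*$.

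\section{Conclusions}

We have determined the speed and rate of both tails of every ratio in the sparsity theorem of \cite{NCR}, and the speed of deviations of the exponent. The answers depend on the tails of the generalized gamma measure and of the gamma scores, so we do not claim them for the general L\'evy measures of \cite[Theorem 3.1]{NCR}. It remains open to identify the $\alpha^{o(1)}$ factors in Theorem \ref{thm:exp}.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and basic estimates}

Sums over $i$ run over all points with $\theta_i\le\alpha$, isolated or not. Let
\[
\mu=\mu_\alpha=\frac1\alpha\sum_i\delta_{w_i},\qquad Q=\alpha n(\mu),\qquad T=\alpha m(\mu)=\sum_iv_i,\qquad
\psi_\nu(t)=\int_{S_p}\big(1-e^{-2\ip tv}\big)\,d\nu .
\]

\paragraph{The measure $\rho$.} The function $\Psi$ is continuous, increasing, subadditive and homogeneous of degree $\sigma$, and $c|t|^\sigma\le\Psi(t)\le C|t|^\sigma$. By the reverse Minkowski inequality, $\Psi^{1/\sigma}$ is superadditive. Since $\psi_\rho(t)=\sigma^{-1}\E[(\tau+1+2\ip t\beta)^\sigma-(\tau+1)^\sigma]$,
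\begin{equation}\label{eq:psi}
\Psi-C\le\psi_\rho\le\Psi .
\end{equation}
Integrating first over $w_0$ gives, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:small}
\rho(|v|>\varepsilon)\le C\varepsilon^{-\sigma},\qquad
\int_{|v|\le\varepsilon}|v|\,d\rho\le C\varepsilon^{1-\sigma},\qquad
\rho_p\big(v\in[\varepsilon,2\varepsilon]^d\big)\ge c\varepsilon^{-\sigma}.
\end{equation}
Next, $\chi(w_0\beta)\le\tau w_0+\ip b\beta$. For $\xi\in(0,1)$, multiplying $\rho_0\otimes F$ by $e^{\xi(\tau w_0+\ip b\beta)}$ gives a constant times a measure of the same form. The same argument applies to $\rho_p$ with $\tau+1$ in place of $\tau$. Hence
\begin{equation}\label{eq:mgf}
\int_{|v|>1}e^{\xi\chi}\,d\rho<\infty\quad(\xi<1),\qquad
\int_{|v|>1}e^{\xi\chi}\,d\rho_p<\infty\quad\big(\xi<\sqrt{1+1/\tau}\big).
\end{equation}
Conversely, let $O$ be an open neighbourhood of $h$ with compact closure in $(0,\infty)^d$, and put $y=\sqrt{\ip bh/\tau}$. Restrict $(w_0,\beta)/\sqrt L$ to a small neighbourhood of $(y,h/y)$. Since $\tau y+\ip bh/y=\chi(h)$, and the other factors of the density are at least polynomial in $1/L$,
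\begin{equation}\label{eq:plant}
\rho_c(v\in LO)\ge\exp\{-(\chi(h)+o(1))\sqrt L\}\qquad(L\to\infty).
\end{equation}
If $L\ge\alpha$, then $\alpha\rho_c(v\in LO)\to0$ by \eqref{eq:mgf}. So the right side of \eqref{eq:plant} is also a lower bound for the probability that exactly one core point has $v\in LO$.

\paragraph{Concentration.} If $X$ is Poisson or a sum of independent Bernoulli variables, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\big(|X-\E X|>\delta(\E X+y)\big)\le2e^{-\delta^2(\E X+y)/3}\qquad(0<\delta\le1,\ y\ge0).
\end{equation}
The next bounds follow from Markov's inequality and Campbell's formula $\E e^{\sum_if(w_i)}=\exp\{\alpha\int(e^f-1)\,d\rho\}$. First,
\begin{equation}\label{eq:bdd}
\Pr\Big(\sum_if(w_i)>y\Big)\le e^{-y/(2\varepsilon)}\qquad\text{if }0\le f\le\varepsilon\text{ and }y\ge4\alpha\int f\,d\rho .
\end{equation}
Second, let $\chi_{\max}=\max_i\chi(v_i)$ and $Y=\sum_i\chi(v_i)^2-\alpha\chi(\bar m)^2$. As $\chi^2$ is linear, $Y$ is centred and equals $\chi(T)^2-\alpha\chi(\bar m)^2$. For $\xi\in(0,1)$ there is $C$ such that, for $u\ge1$ and $y>0$,
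\begin{equation}\label{eq:trunc}
\Pr(\chi_{\max}>u)\le\alpha\rho(\chi>u)\le C\alpha e^{-\xi u},\qquad
\Pr(Y>y,\ \chi_{\max}\le u)\le e^{-\xi y/u+C\alpha/u^2}.
\end{equation}
For the last bound, use $f=z\chi^2\mathbf 1_{\chi\le u}$ with $z=\xi/u$. On $\{\chi\le u\}$ we have $e^{f}-1-f\le z^2\chi^4e^{\xi\chi}$, and $\chi^4e^{\xi\chi}$ is $\rho$-integrable by \eqref{eq:small} and \eqref{eq:mgf}.

Third, for each $\delta\in(0,1]$ there are $c,C$ such that, for $\alpha\ge1$ and $y>0$,
\begin{equation}\label{eq:grid}
\Pr\big(\psi_\mu(t)>(1+\delta)^2\Psi(t)+C+y\text{ for some }t\in\R^d_+\big)\le Ce^{-c\alpha y}.
\end{equation}
To see this, choose $c>0$ with $e^c-1\le(1+\delta/2)c$. For fixed $t$, \eqref{eq:psi} gives
\[
\Pr\big(\psi_\mu(t)>(1+\delta)\Psi(t)+y\big)\le e^{-c\alpha(y+\delta\Psi(t)/2)}.
\]
The sum of these bounds over the grid $\{(1+\delta)^k:k\ge0\}^d$ is at most $Ce^{-c\alpha y}$. Every $t$ lies below a grid point $\hat t\le(1+\delta)t+(1,\dots,1)$. Monotonicity of $\psi_\mu$ and subadditivity of $\Psi$ give \eqref{eq:grid}.

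\subsection{Reduction to the empirical measure}

Fix $\varepsilon\in(0,1]$. Call a point \emph{light} if it is in the periphery and $|v_i|\le\varepsilon$, and \emph{heavy} otherwise. Let $T'$ be the total sociability of the light points, and $X$ the number of light points with a heavy neighbour. By the marking theorem, \eqref{eq:psi} and \eqref{eq:small}, given the heavy points,
\begin{equation}\label{eq:X}
X\text{ is Poisson with mean }\alpha\Psi(T-T')+O(\alpha\varepsilon^{-\sigma}).
\end{equation}
Given all the points, the number of edges among light points has mean at most $|T'|^2$. A node not counted by $X$ is heavy or lies on such an edge. So \eqref{eq:small}, \eqref{eq:bern} and \eqref{eq:bdd} show that, outside an event of probability $O(e^{-c\alpha\varepsilon^{-\sigma}})$,
\begin{equation}\label{eq:light}
|T'|\le C\alpha\varepsilon^{1-\sigma},\qquad X\le N_{\alpha,p}\le N_\alpha\le X+C\big(\alpha\varepsilon^{-\sigma}+\alpha^2\varepsilon^{2-2\sigma}\big).
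\end{equation}

\begin{lemma}\label{lem:good}
For each $M\ge1$ there are events $\G_\alpha$, with $\Pr(\G_\alpha^c)\le e^{-M\alpha}$ for large $\alpha$, on which the following hold. The constants and the bounds on the $o(\cdot)$ terms are deterministic and may depend on $M$.
\begin{enumerate}
\item[(a)] $\int g\,d\mu\le C$, $\int_{|v|>1}|v|^{1/2}\,d\mu\le C$ and $|m(\mu)|\ge c$.
\item[(b)] $\psi_\mu\le(1+1/l)\Psi+C_l$ for all integers $l\ge1$.
\item[(c)] $N_{\alpha,p}=(1+o(1))\alpha\Psi(T)$ and $N_{\alpha,c}=Q+o(\alpha)$.
\item[(d)] $\alpha^{-2}N^{(e)}_{\alpha,j}=(1+o(1))e_j(\mu)+o(1)$ for $j\in\{cc,cp,pp\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to make each assertion fail with probability $O(e^{-(M+1)\alpha})$.

(a) The upper bounds follow from Campbell's formula and \eqref{eq:mgf}. For the lower bound, apply \eqref{eq:bern} to the number of periphery points in $[\varepsilon,2\varepsilon]^d$, with $\varepsilon$ a small constant.

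(b) For each $l$, apply \eqref{eq:grid} with $(1+\delta)^2\le1+1/l$, and with $y$ so large that the bound is at most $2^{-l}e^{-(M+1)\alpha}$.

(c) Take $\varepsilon=\alpha^{-2/3}$. The errors in \eqref{eq:X} and in the node counts in \eqref{eq:light} are $o(\alpha^{1+\sigma})$, and $0\le\Psi(T)-\Psi(T-T')\le\Psi(T')=o(\alpha^\sigma)$. Apply \eqref{eq:bern} to $X$, given the heavy points, with $y=\alpha^{1+\sigma}$ and $\delta=1/\log\alpha$. Since $\alpha\Psi(T)\ge c\alpha^{1+\sigma}$ by (a), the first claim follows.

For the second, let $k=\lceil\alpha/\sqrt{\log\alpha}\rceil$. The number of core points with $w_{i1}<\alpha^{-1/4}$ is Poisson with mean $O(\alpha^{1-(1-\sigma)/4})$. It exceeds $k$ with probability at most $e^{-c\alpha\sqrt{\log\alpha}}$. Given the points, and if $Q\le C\alpha$, the probability that some $k$ of the other core points span no edge is at most $2^{C\alpha}e^{-k(k-1)/\sqrt\alpha}$. Outside these events, $0\le Q-N_{\alpha,c}\le2k$.

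(d) Given the points, $N^{(e)}_{\alpha,j}$ is a sum of independent Bernoulli variables. Its mean is $\alpha^2e_j(\mu)+O(\alpha\int g\,d\mu)$, where the error comes from the diagonal. Use \eqref{eq:bern} with $y=\alpha^2$ and $\delta=1/\log\alpha$.
\end{proof}

We give $\mathcal M$ a metric for which $\nu_k\to\nu$ means that $g\nu_k\to g\nu$ weakly. The maps $n$ and $e_{cc}$ are then continuous. A \emph{good sequence with limit $\nu$} is a sequence of sizes $\alpha_k\to\infty$ and outcomes in $\G_{\alpha_k}$, for one fixed $M$, along which $\mu\to\nu$, where $H(\nu)<\infty$. We call it \emph{bounded} if $m(\mu)$ converges in $\R_+^d$, and \emph{escaping} if $|m(\mu)|\to\infty$. Every good sequence has a subsequence of one of these types.

\begin{lemma}\label{lem:seq}
Consider a good sequence with limit $\nu$.
\begin{enumerate}
\item[(a)] If $n(\nu)>0$, then $R^{cc}_\alpha\to R_{cc}(\nu)$.
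\item[(b)] If it is bounded, then $m(\mu)\to m(\nu)+h$ for some $h\in\R^d_+$, and for $j\ne cc$,
\[
R^j_\alpha\to R_j(\nu)\Big(\frac{\Psi(m(\nu))}{\Psi(m(\nu)+h)}\Big)^{q_j}\le R_j(\nu).
\]
For $j=cp$ we assume here that $n(\nu)>0$.
\item[(c)] If it is escaping, then $R^{\all}_\alpha$, $R^{pp}_\alpha$ and $R^{\size}_\alpha$ tend to $0$. So does $R^{cp}_\alpha$ if $n(\nu)>0$ and $\sigma<\sigma_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:good}, $N_{\alpha,c}/\alpha\to n(\nu)$ and $N_\alpha\sim N_{\alpha,p}\sim\alpha^{1+\sigma}\Psi(m(\mu))$. Part (a) follows from the continuity of $e_{cc}$.

For $L\ge1$, let $\mu^L,\nu^L$ be the restrictions to $\{|v|\le L\}$. There $p(w,w')/(g(w)g(w'))$ is bounded and continuous. Also $\nu(|v|=L)=0$, because $\nu\ll\rho$. Hence $e_j(\mu^L)\to e_j(\nu^L)<\infty$. For $|v|>1$, Lemma \ref{lem:good}(a,b) gives $\int p(w,\cdot)\,d\mu\le n(\mu)+\psi_\mu(v)\le C|v|^\sigma$. Therefore
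\begin{equation}\label{eq:tail}
0\le e_j(\mu)-e_j(\mu^L)\le C\int_{|v|>L}|v|^\sigma\,d\mu .
\end{equation}

In the bounded case the right side is $O(L^{\sigma-1})$, so $e_j(\mu)\to e_j(\nu)$. Each coordinate of $m$ is lower semicontinuous, so $h\ge0$. Finally $m(\nu)\neq0$, because $H(0)=\rho(S)=\infty$. This proves (b).

In the escaping case, H\"older's inequality and Lemma \ref{lem:good}(a) give $\int_{|v|>1}|v|^\sigma d\mu\le C|m(\mu)|^{(2\sigma-1)_+}$. By \eqref{eq:tail} with $L=1$, the edge ratios in (c) satisfy
\[
R^j_\alpha=O\big(|m(\mu)|^{(2\sigma-1)_+-\sigma q_j}\big).
\]
The exponent is negative for $j\in\{\all,pp\}$. For $j=cp$ it is negative exactly when $\sigma<\sigma_*$. Also $R_\alpha^{\size}=O(|m(\mu)|^{-\sigma q_{\size}})$.
\end{proof}

\begin{lemma}\label{lem:sanov}
Let $B_\alpha$ be events. Suppose that $\mathcal F\subset\mathcal M$ contains the limit of every good sequence, for every $M$, whose outcomes lie in the events $B_{\alpha_k}$. Then
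\[
\limsup\alpha^{-1}\log\Pr(B_\alpha)\le-\inf_{\mathcal F}H .
\]
If $\rho\notin\mathcal F$, the left side is strictly negative.
\end{lemma}

\begin{proof}
We use the Poisson form of Sanov's theorem: $\mu_\alpha$ satisfies a large deviation principle on $\mathcal M$ with speed $\alpha$ and good rate function $H$. It follows from \cite[Corollary 4.6.14]{DZ}. That result says that an exponentially tight family on a locally convex Hausdorff space, with a finite and G\^ateaux differentiable limiting log-moment generating function, satisfies the principle with the Legendre transform as good rate function. For $g\mu_\alpha$ this function is $f\mapsto\int(e^{gf}-1)\,d\rho$ on $C_b(S)$, and its transform is $H$ by the variational formula for entropy. For exponential tightness, choose $\phi\ge1$ with compact sublevel sets and $\int ge^\phi\,d\rho<\infty$, and apply Campbell's formula to $g\phi$.

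Let $\mathcal K=\{H\le z\}$, where either $0\le z<\inf_{\mathcal F}H$, or $z=0$ and $\rho\notin\mathcal F$. This set is compact and disjoint from $\mathcal F$. Fix $M>z$. There is $\delta>0$ such that $\operatorname{dist}(\mu,\mathcal K)\ge\delta$ on $B_\alpha\cap\G_\alpha$ for large $\alpha$, since otherwise some good sequence in $B_\alpha$ would have its limit in $\mathcal K$. As $H$ is good, its infimum over the closed set $\{\operatorname{dist}(\cdot,\mathcal K)\ge\delta\}$ exceeds $z$. Thus $\limsup\alpha^{-1}\log\Pr(B_\alpha)<-z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{The variational problem.} The following facts hold for all $\sigma$. We first show that a strict inequality in the definition of $I_j$ gives the same infimum. Let $\nu$ satisfy the weak inequality, with $H(\nu)<\infty$.

For $j\ne cc$, let $\nu_t=\nu+t\nu|_D$ with $D$ compact. Then $H(\nu_t)\to H(\nu)$ as $t\downarrow0$. Given $\delta>0$, for $D$ large the edge functionals are multiplied by at least $1+2(1-\delta)t$, and $n$ by at least $1+(1-\delta)t$. Both $n$ and $m$ are multiplied by at most $1+t$. The denominators of the three edge ratios are homogeneous in $\nu$ of degree less than $2$, and that of $R_{\size}$ of degree less than $1$. So $R_j(\nu_t)>R_j(\nu)$ for small $\delta$ and $t$.

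For $j=cc$, let $\nu_t=\nu+t\rho|_D$, with $D\subset S_c$ compact and $\rho(D)>0$. Again $H(\nu_t)\to H(\nu)$. The derivative of $R_{cc}(\nu_t)$ at $0$ has the sign of $\bar p-2R_{cc}(\nu)$, where $\bar p$ is the average of $p$ under $\rho|_D\otimes\nu|_{S_c}$. Since $0<2R_{cc}(\nu)<1$, we obtain either sign by placing $D$ at very large or very small weights.

Next we bound $I_j$. For $j\ne cc$, $R_j(\rho+t\rho|_D)\to\infty$ as $t\to\infty$ if the compact set $D$ has positive measure in both regions. So $I_j$ is finite. We also have
\begin{equation}\label{eq:cap}
I_{cc}(x)\le\lambda,\qquad I_{cp}(x)\le\lambda .
\end{equation}
For the first bound, take $\nu=\rho_p+\rho_c|_D$, with $D$ at very large or very small weights. For the second, let $\pi_L$ be $\rho_c$ conditioned on $v\in(L,2L)^d$, and take $\nu=\rho_p+\pi_L/L$. By \eqref{eq:plant}, $H(\nu)\le\lambda+O(L^{-1/2})$. Here $n(\nu)=1/L$, $m(\nu)$ is bounded and $e_{cp}(\nu)\ge cL^{\sigma-1}$. Hence $R_{cp}(\nu)\ge cL^{\sigma-\sigma/(2+\sigma)}\to\infty$.

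\paragraph{Upper bound.} By Lemma \ref{lem:seq}, the limit $\nu$ of a good sequence in $\{R^j_\alpha\ge x\}$ satisfies $R_j(\nu)\ge x$, unless $j\in\{cp,cc\}$ and $n(\nu)=0$. In that case $H(\nu)\ge\lambda\ge I_j(x)$, by \eqref{eq:cap}. In neither case is $\nu=\rho$. Lemma \ref{lem:sanov} shows that $\limsup\alpha^{-1}\log\Pr(R_\alpha^j\ge x)$ is at most $-I_j(x)$, and is strictly negative.

\paragraph{Lower bound.} This part holds for all $\sigma$. Let $H(\nu)<\infty$ and $R_j(\nu)>x$. Let $P^\nu$ be the law of the model of size $\alpha$ with $\nu$ in place of $\rho$. Its relative entropy with respect to the original law is $\alpha H(\nu)$. By the law of large numbers there are $\delta_\alpha\to0$ such that
\[
B_\alpha=\{\operatorname{dist}(\mu,\nu)+|m(\mu)-m(\nu)|\le\delta_\alpha\}
\]
satisfies $P^\nu(B_\alpha)\to1$. For $j=cc$ we omit the term in $m$. The entropy inequality
\[
P^\nu(B_\alpha)\log\frac1{\Pr(B_\alpha)}\le\alpha H(\nu)+\log2
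\]
gives $\Pr(B_\alpha\cap\G_\alpha)\ge e^{-\alpha(H(\nu)+o(1))}$ if $M>H(\nu)$. By Lemma \ref{lem:seq}(a,b), $R^j_\alpha>x$ on $B_\alpha\cap\G_\alpha$ for large $\alpha$. Taking the infimum over $\nu$ proves \eqref{eq:upper}. The strict negativity above then gives $I_j(x)>0$. The lower tail of $R^{cc}_\alpha$ is treated in the same way, since Lemma \ref{lem:seq}(a) gives an exact limit. \qed

\subsection{Proof of Theorem \ref{thm:cp}}

Write $q=q_{cp}$ and $A=A(x)$. As $\sigma\ge\sigma_*$, we have $2\sigma-1\ge\sigma q$.

\paragraph{An inequality for the hubs.} Call a core point a \emph{hub} if $|v_i|>L$, where $L\geq1$ is chosen below. Let $U=\sum_{\rm hubs}\chi(v_i)$ and $y_i=\Psi(v_i)^{1/\sigma}$. Since $\Psi\le\Lambda\chi^{2\sigma}$ and $\Psi^{1/\sigma}$ is superadditive, the sums over hubs satisfy
\[
\sum\sqrt{y_i}\le\Lambda^{1/(2\sigma)}U,\qquad\sum y_i\le\Psi(T)^{1/\sigma}.
\]
Apply H\"older's inequality, and then the bound $\sum y_i\le(\sum\sqrt{y_i})^2$ raised to the power $2\sigma-1-\sigma q\ge0$. This gives
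\begin{equation}\label{eq:hubs}
\begin{split}
\sum_{\rm hubs}\Psi(v_i)&\le\Big(\sum\sqrt{y_i}\Big)^{2-2\sigma}\Big(\sum y_i\Big)^{2\sigma-1}\\
&\le\Big(\sum\sqrt{y_i}\Big)^{\sigma^2q}\Big(\sum y_i\Big)^{\sigma q}
\le\big(\Lambda^{\sigma/2}U^{\sigma^2}\Psi(T)\big)^q .
\end{split}
\end{equation}
Let $V=\int_{S_c\cap\{|v|\le L\}}\Psi(v)\,d\mu$. On $\G_\alpha$, for every $l$,
\[
e_{cp}(\mu)=\int_{S_c}\psi_\mu(v)\,d\mu\le(1+1/l)\Big(V+\frac1\alpha\sum_{\rm hubs}\Psi(v_i)\Big)+C_ln(\mu).
\]
Take an escaping good sequence with $n(\nu)>0$ along which $V$ is bounded. The denominator of $R_\alpha^{cp}$ is asymptotic to $(\alpha^2n(\nu)\Psi(T))^q$, which is of larger order than $\alpha^2$. Using \eqref{eq:hubs} and $1-2q=-\gamma\sigma^2q$, and letting $l\to\infty$, we get
\[
\liminf R^{cp}_\alpha\le\liminf\Big(\frac{\Lambda^{\sigma/2}(U/\alpha^\gamma)^{\sigma^2}}{n(\nu)}\Big)^q .
\]
If $R^{cp}_\alpha\ge x$ along the sequence, then $\liminf U/\alpha^\gamma\ge An(\nu)^{1/\sigma^2}$. For fixed $\xi\in(0,1)$, such a sequence therefore lies eventually in
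\[
D_\alpha=\big\{U\ge\xi A\,n(\mu)^{1/\sigma^2}\alpha^\gamma\big\}.
\]

\paragraph{Upper bound for $\sigma>\sigma_*$.} Take $L=\log^3\alpha$ and $C_0=4\int\Psi(v)\,d\rho_c$. By the above and Lemma \ref{lem:seq}(b), no good sequence in $\{R^{cp}_\alpha\ge x,\ V\le C_0\}\setminus D_\alpha$ has limit $\rho$. By Lemma \ref{lem:sanov}, this event has probability $O(e^{-c\alpha})$. So does $\{n(\mu)<\xi\lambda\}$, by \eqref{eq:bern}. By \eqref{eq:bdd}, $\Pr(V>C_0)\le e^{-c\alpha/L^\sigma}$. All three are negligible at speed $\alpha^\gamma$.

By \eqref{eq:mgf} with a larger value of $\xi$, we have $\log\E e^{\xi U}\le C\alpha e^{-c\sqrt L}\to0$. Hence
\[
\Pr\big(D_\alpha,\ n(\mu)\ge\xi\lambda\big)\le C\exp\{-\xi^2A(\xi\lambda)^{1/\sigma^2}\alpha^\gamma\}.
\]
Now let $\xi\uparrow1$.

\paragraph{Upper bound for $\sigma=\sigma_*$.} Take $L$ constant, so that $V$ is bounded on $\G_\alpha$. The limit of a good sequence in $\{R^{cp}_\alpha\ge x\}\setminus D_\alpha$ satisfies $R_{cp}(\nu)\ge x$ or $n(\nu)=0$. By Lemma \ref{lem:sanov} and \eqref{eq:cap}, the probability of this event decays exponentially, at a rate that is positive and at least $I_{cp}(x)$.

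Let $y_0\in(0,\lambda)$ minimise $\Phi(y)=Ay^{1/\sigma^2}+y\log(y/\lambda)-y+\lambda$. Note that $\Phi(y_0)>0$. The convex function $Ay^{1/\sigma^2}$ has slope $z=\log(\lambda/y_0)$ at $y_0$. So on $D_\alpha$ we have $U-\xi zQ\ge\xi\alpha(Ay_0^{1/\sigma^2}-zy_0)$, and Campbell's formula gives
\[
\frac1\alpha\log\Pr(D_\alpha)\le-\xi^2\big(Ay_0^{1/\sigma^2}-zy_0\big)+\int\big(e^{\xi\chi\mathbf 1_{|v|>L}-\xi^2z}-1\big)\,d\rho_c .
\]
As $L\to\infty$ and then $\xi\uparrow1$, the right side tends to $-\Phi(y_0)$.

\paragraph{Lower bound.} Take $y>\lambda$ if $\sigma>\sigma_*$, and $y=y_0$ if $\sigma=\sigma_*$. Given $\delta>0$, choose $h\in(0,\infty)^d$ with $\Psi(h)^\sigma>x^{2+\sigma}y^2$ and $\chi(h)\le Ay^{1/\sigma^2}+\delta$. Let $O$ be a small ball around $h$ on whose closure the strict inequality holds. Consider these conditions, with $C$ large:
\begin{enumerate}
\item[(i)] exactly one core point has its sociability in $\alpha^{2\gamma}O$, and we call this sociability $v_*$;
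\item[(ii)] there are at most $y\alpha$ other core points, and the sum of their $|v_i|$ is at most $C\alpha$;
\item[(iii)] the sum of $|v_i|$ over the periphery is at most $C\alpha$, and the point in (i) has at least $(1-1/\log\alpha)\alpha\Psi(v_*)$ neighbours in the periphery.
\end{enumerate}
Conditions (i) and (ii) are independent. By \eqref{eq:plant}, (i) has probability at least $e^{-(\chi(h)+o(1))\alpha^\gamma}$. By Markov's inequality given the number of points, (ii) has probability at least $\frac12\Pr(\mathrm{Poisson}(\lambda\alpha)\le y\alpha)$. This tends to $1/2$ if $y>\lambda$, and equals $\exp\{-\alpha(y\log(y/\lambda)-y+\lambda+o(1))\}$ if $y<\lambda$. Given the core, the number of neighbours in (iii) is Poisson with mean $\alpha\psi_\rho(v_*)$, so (iii) has conditional probability tending to one.

Intersect these events with $\G_\alpha$, for $M$ large. Since $2\gamma>1$, we have $N_{\alpha,p}\sim\alpha\Psi(T)\sim\alpha\Psi(v_*)$. Since $\sigma(1+2\gamma\sigma)=2$,
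\[
R^{cp}_\alpha\ge(1-o(1))\frac{(\alpha\Psi(v_*))^{1-q}}{(y\alpha)^q}
=(1-o(1))\Big(\frac{\Psi(v_*/\alpha^{2\gamma})^\sigma}{y^2}\Big)^{1/(2+\sigma)}>x
\]
for large $\alpha$. Let $\delta\downarrow0$, and let $y\downarrow\lambda$ if $\sigma>\sigma_*$. For $\sigma=\sigma_*$, the other lower bound $-I_{cp}(x)$ was obtained in the proof of Theorem \ref{thm:upper}. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor}}

Write $J=J_j(x)$, and let $0<J'<J$. Along a good sequence with limit $\rho$ and $Y\le\alpha J'^2$, the vector $m(\mu)$ stays bounded. Its limit points are of the form $\bar m+h$ with $h\ge0$ and $\chi(h)\le J'$. By Lemma \ref{lem:seq}(b) and the definition of $J$, every limit point of $R^j_\alpha$ exceeds $x$. Lemma \ref{lem:sanov} now gives $\Pr(R^j_\alpha\le x,\ Y\le\alpha J'^2)=O(e^{-c\alpha})$. Combining this with \eqref{eq:trunc}, and letting $J'\uparrow J$ and $\xi\uparrow1$, we obtain for each $u>0$
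\begin{equation}\label{eq:two}
\Pr\big(R^j_\alpha\le x,\ \chi_{\max}\le u\sqrt\alpha\big)\le e^{-(J^2/u+o(1))\sqrt\alpha},\qquad
\Pr\big(\chi_{\max}>u\sqrt\alpha\big)\le e^{-(u+o(1))\sqrt\alpha}.
\end{equation}
The choice $u=J$ proves the upper bound.

For the lower bound, choose $h\in(0,\infty)^d$ that satisfies the constraint defining $J$ strictly, with $\chi(h)\le J+\delta$. Let $O$ be a small ball around $h$ on whose closure the constraint is still strict. Require exactly one core point with $v\in\alpha O$. The remaining points are independent of this event. Their empirical measure tends to $\rho$ in probability, and its first moment tends to $\bar m$. By \eqref{eq:plant}, there are thus events of probability at least $e^{-(J+\delta+o(1))\sqrt\alpha}$, contained in $\G_\alpha$, on which $\mu\to\rho$ and $\operatorname{dist}(m(\mu),\bar m+O)\to0$ uniformly. On them $R^j_\alpha<x$ for large $\alpha$, by Lemma \ref{lem:seq}(b). Let $\delta\downarrow0$.

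For the conditional statements, we may discard any event of probability $O(e^{-J''\sqrt\alpha})$ with $J''>J$. The first bound in \eqref{eq:two} with $u<J$, and the second with $u>J$, give $\chi_{\max}/\sqrt\alpha\to J$. The probability that two distinct points have $\chi>(J-\delta/2)\sqrt\alpha$ and $\chi>\delta\sqrt\alpha$ respectively is at most the product of the expected numbers of such points. This is at most $e^{-(J+\delta/2+o(1))\sqrt\alpha}$. Finally, for small $\delta$, the second bound in \eqref{eq:mgf} with $\xi>1$ lets us discard the event that a periphery point has $\chi>(J-\delta)\sqrt\alpha$. This proves Theorem \ref{thm:lower}.

The probabilities in Theorems \ref{thm:upper}--\ref{thm:lower} are summable over integer $\alpha$, so all five ratios converge almost surely along the integers. By Lemma \ref{lem:good}(c) and the law of large numbers for $Q$, so does $N_{\alpha,c}/\alpha$, with limit $\lambda$. It follows that $N_\alpha/\alpha^{1+\sigma}$, $N_{\alpha,p}/\alpha^{1+\sigma}$ and the edge counts divided by $\alpha^2$ converge along the integers. All the counts increase with $\alpha$, so the limits hold along the reals. This proves Corollary \ref{cor}. \qed

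\subsection{Proof of Theorem \ref{thm:exp}}

Let $\kappa_0=2/(2-\sigma)$, so that $1<\kappa_0<1+\sigma$. For $\kappa\ge1$, put
\[
\varepsilon=\alpha^{-(\kappa-1)/\sigma},\qquad t=\alpha^\kappa\varepsilon=\alpha\varepsilon^{1-\sigma}=\alpha^{(1-\kappa(1-\sigma))/\sigma},\qquad \zeta=2-\kappa(1-\sigma).
\]
Then $\alpha\varepsilon^{-\sigma}=\alpha^\kappa$ and $\alpha t^\sigma=\alpha^\zeta$. If $\kappa<\kappa_0$, then $\alpha^\kappa=o(t^2)$ and $\kappa<\zeta$. If $\kappa>\kappa_0$, then $\kappa>\zeta$. The three formulas for $\kappa(s)$ solve, respectively,
\begin{equation}\label{eq:balance}
\kappa(1+s)=\zeta,\qquad 1+2\kappa\sigma=1+s,\qquad \alpha^{1+2\kappa\sigma}=t^{1+s}.
\end{equation}
Their values lie in $(1,\kappa_0]$, $(1/2,1]$ and $(1,\kappa_0)$, and $\kappa(s)=\kappa_0$ only for $s=0$.

\begin{lemma}\label{lem:poly}
Let $1/2<\kappa<\kappa_0$. Outside an event of probability $O(e^{-c\alpha^\kappa})$, we have $N_\alpha\le C\alpha^{1+2\kappa\sigma}$. If $\kappa\ge1$, then outside such an event we also have
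\[
N_\alpha\ge c\alpha^\zeta,\qquad ct^2\le N^{(e)}_\alpha\le CN_\alpha^{2\kappa/\zeta}.
\]
\end{lemma}

\begin{proof}
Each statement below holds outside an event of probability $O(e^{-c\alpha^\kappa})$. By \eqref{eq:trunc} with $u=\alpha^\kappa$ and $y=\alpha^{2\kappa}$, we have $|T|\le C\alpha^{2\kappa}$. Use \eqref{eq:X} and \eqref{eq:light} with threshold $1/\alpha$, together with \eqref{eq:bern}. This gives $N_\alpha\le2\alpha\Psi(T)+C\alpha^{1+\sigma}\le C\alpha^{1+2\kappa\sigma}$.

Now let $\kappa\ge1$. By \eqref{eq:small}, at least $c\alpha^\kappa$ periphery points lie in $[\varepsilon,2\varepsilon]^d$. Hence $|T|\ge ct$. Each pair of these points is joined with probability at least $c\varepsilon^2$, so $N^{(e)}_\alpha\ge ct^2$ by \eqref{eq:bern}.

To bound $N_\alpha$ from below we split the points in two, as in \cite{CF}. Colour them red or blue with fair coins. Given the red points, with total sociability $T_r$, the number of blue periphery points with a red neighbour is Poisson with mean $\alpha\psi_\rho(T_r)/2$. If $|T_r|\ge ct/2$, this mean is at least $c'\alpha|T_r|^\sigma\ge\alpha^\kappa$ for large $\alpha$, and the number is at least half its mean. The same holds with the colours exchanged. One colour carries at least half of $|T|$, so
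\begin{equation}\label{eq:Nlow}
N_\alpha\ge c\alpha|T|^\sigma\ge c'\alpha^\zeta .
\end{equation}

By \eqref{eq:bdd} and \eqref{eq:grid}, we have $\sum_ig(w_i)\le C\alpha^\kappa$ and $\psi_\mu\le4\Psi+C\alpha^{\kappa-1}$. Condition on the points. Those with $|v_i|\le1$ span at most $C\alpha^{2\kappa}$ edges on average. There are at most $C\alpha^\kappa$ others, and each has expected degree at most $Q+\alpha\psi_\mu(v_i)\le C(\alpha^\kappa+\alpha|v_i|^\sigma)$. By H\"older's inequality, \eqref{eq:bern} and \eqref{eq:Nlow},
\[
N^{(e)}_\alpha\le C\big(\alpha^{2\kappa}+\alpha^{\kappa(1-\sigma)}\alpha|T|^\sigma\big)\le C\big(N_\alpha^{2\kappa/\zeta}+N_\alpha^{2/\zeta}\big)\le CN_\alpha^{2\kappa/\zeta}.\qedhere
\]
\end{proof}

\paragraph{Upper bounds.} Take $\kappa$ slightly below $\kappa(s)$, and recall \eqref{eq:balance}. If $0\le s<\sigma$, the lemma gives $N^{(e)}_\alpha=o(N_\alpha^{2/(1+s)})$. The case $s=0$ covers the last line of the theorem. If $s>2\sigma$, the lemma gives $N_\alpha^{2/(1+s)}=o(t^2)$ and $N^{(e)}_\alpha\ge ct^2$. If $\sigma<s\le2\sigma$, it gives $N_\alpha^{2/(1+s)}=o(\alpha^2)$, and a second application with exponent $1$ gives $N^{(e)}_\alpha\ge c\alpha^2$. In each case the event in the theorem has probability $O(e^{-c\alpha^\kappa})$.

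\paragraph{Lower bounds.} Take $\kappa$ slightly above $\kappa(s)$, where again $s=0$ stands for the last line. We construct an event of probability at least $\exp(-C\alpha^\kappa\log\alpha)$, conditionally on which the event in the theorem has probability tending to one. The symbols $O_P$ and $o_P$ refer to this conditional law.

For $\kappa\ge1$, let $Z$ be the event that no periphery point has $|v_i|>\varepsilon$. By \eqref{eq:small}, $\Pr(Z)\ge e^{-C\alpha^\kappa}$, and given $Z$ the total sociability of the periphery is $O_P(t)$.

Suppose that $0\le s<\sigma$, and fix $W\ge1$. Require $Z$, and require the core to consist of exactly $k=\lceil\alpha^\kappa\rceil$ points, all with $w_{i1}\in[W,2W]$ and $|v_i|\le\varepsilon$. This set of weights has $\rho_c$-measure at least $\alpha^{-C}$, so the probability is at least $\exp(-C\alpha^\kappa\log\alpha)$. We then have $|T|=O_P(t)$. On $\{|T|\le zt\}$, the mean of $N_{\alpha,p}$ given the points is at most $\alpha\psi_\mu(zt,\dots,zt)$, whose expectation is at most $Cz^\sigma\alpha^\zeta$. Thus
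\[
N_\alpha\le k+O_P(\alpha^\zeta),\qquad N^{(e)}_\alpha\ge\tfrac12\big(1-e^{-2W^2}-o_P(1)\big)k^2 .
\]
If $s>0$, we may assume that $\kappa<\zeta<\kappa(1+s)$, and then $N_\alpha^{2/(1+s)}=o_P(k^2)$. If $s=0$, then $\zeta<\kappa$ and $N_\alpha\le(1+o_P(1))k$, and we choose $W$ with $1-e^{-2W^2}>2\delta$.

Suppose that $2\sigma\le s<1$, so that we may take $1<\kappa<\kappa_0$. Require $Z$, and require the core to consist of one point, with $v\in\alpha^{2\kappa}(1,2)^d$. By \eqref{eq:plant}, this has probability at least $e^{-C\alpha^\kappa}$. Given its weight, the number of periphery neighbours of this point is Poisson with mean at least $c\alpha^{1+2\kappa\sigma}-C\alpha^\kappa$. So $N_\alpha\ge c'\alpha^{1+2\kappa\sigma}$ with probability tending to one. At most $N_\alpha$ edges contain this point, and there are $O_P(t^2)$ other edges. Since $s<1$ and $\kappa>\kappa(s)$,
\[
N^{(e)}_\alpha\le N_\alpha+O_P(t^2)=o_P\big(N_\alpha^{2/(1+s)}\big).
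\]

Finally, suppose that $\sigma<s<\min(2\sigma,1)$. Require only that exactly one core point has $v\in\alpha^{2\kappa}(1,2)^d$. This has probability at least $e^{-C\alpha^\kappa}$, and again $N_\alpha\ge c\alpha^{1+2\kappa\sigma}$ with probability tending to one. The other points span $O_P(\alpha^2)$ edges. Since $2\kappa\sigma>s$, we again have $N^{(e)}_\alpha=o_P(N_\alpha^{2/(1+s)})$.

Letting $\kappa\to\kappa(s)$ in the upper and lower bounds completes the proof. \qed

\end{document}
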